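# THE EXACT SNAPSHOT THRESHOLD FOR SUPPORT DETECTION BEYOND $M^2$ SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Correlation-aware detectors for Multiple Measurement Vector (MMV) models can find about $M^2$ active sources from $M$-dimensional measurements. We determine how many measurement vectors are needed to find more. Suppose that at most $K$ of $N$ independent non-Gaussian sources are active, where $K$ and $N$ grow as powers of $M$. Let $s<r$ be the consecutive orders of nonzero source cumulants for which $M^s\ll K\ll M^r$. Optimized over all measurement matrices and all detectors, exact support recovery has a sharp threshold at

$$L\sim\frac{2\,r!}{\kappa_r^2}\Big(\frac KM\Big)^r\Big(\sqrt{\log (K/M^s)}+\sqrt{\log (N/M^s)}\Big)^2,$$

where $\kappa_r$ is the $r$th cumulant. Above the threshold, a random sign matrix and a polynomial-time detector succeed for each support. Below it, the worst-case error probability tends to one for every matrix and every detector. The converse assumes a mild smoothness condition on the source law.

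***Index Terms***— Joint Support Recovery, Multiple Measurement Vectors, Higher-Order Cumulants, Khatri-Rao Powers, Strong Converse.

## 1. INTRODUCTION

Let $x[1],\dots,x[L]\in\mathbb R^N$ be signals that vanish outside an unknown set $\mathcal S$ with $|\mathcal S|\le K$. They are observed through one known matrix $A=[a_1,\dots,a_N]\in\mathbb R^{M\times N}$ as

$$y[l]=Ax[l]+w[l]. \tag{1}$$

The task is to find $\mathcal S$ from these $L$ snapshots. Source localization and activity detection in random access both take this form.

Koochakzadeh and Pal [1] gave finite-$L$ guarantees for $K$ of order $M^2$ when the sources are uncorrelated and bounded. Their detector reads the covariance matrix, whose $M(M+1)/2$ entries explain the quadratic limit. Bounded sources are not Gaussian, however. If they are also independent, their higher cumulants carry further information about $\mathcal S$. How many snapshots do the best matrix and the best detector then need when $K\gg M^2$?

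We answer this question with the exact leading constant. Two cumulant orders enter the answer. The order $r$ is the first nonvanishing one with enough entries to describe the support, and it sets the power of $K/M$. The cumulants of order at most $s$ can be estimated very accurately, but have only $O(M^s)$ entries. They act as parity checks that can correct about $M^s$ wrong decisions and no more. This is why $K$ and $N$ are divided by $M^s$ inside the logarithms.

Section 4 builds a detector on this principle (Theorem 1) and extends it to unknown, unequal source powers (Theorem 2). Section 5 proves the matching converse (Theorem 3).

## 2. SIGNAL MODEL

We study (1) as $M\to\infty$ under the following assumptions.

**(A1)** The entries $x_i[l]$, $i\in\mathcal S$, $1\le l\le L$, are independent copies of a fixed non-Gaussian variable $\xi$ with mean zero, variance one and finite moments of all orders. Its cumulants are $\kappa_n$, and $\Lambda=\{n\ge2:\kappa_n\ne0\}$.

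**(A2)** The law of $\xi$ dominates a positive multiple of Lebesgue measure on some interval.

**(A3)** The noise vectors are i.i.d. $\mathcal N(0,\sigma^2I)$ and independent of the sources, with $\sigma>0$ fixed.

**(A4)** The columns of $A$ satisfy $\|a_i\|\le1$.

**(A5)** $K\le N$, $K=M^{\alpha+o(1)}$ and $N=M^{\beta+o(1)}$, where $2<\alpha\le\beta<\infty$ and $\alpha\notin\Lambda$.

**Remark 1.** *Uniform, Laplace and Bernoulli–Gaussian sources satisfy (A1) and (A2). Only the converse uses (A2).*

By Marcinkiewicz's theorem [2], a law with finitely many nonzero cumulants is Gaussian. So $\Lambda$ is infinite, and we can define

$$s=\max\{n\in\Lambda:n<\alpha\},\qquad r=\min\{n\in\Lambda:n>\alpha\}.$$

Put $\lambda_0=\sqrt{\beta-s}$, $\lambda_1=\sqrt{\alpha-s}$ and

$$L^*=\frac{2\,r!}{\kappa_r^2}\Big(\frac KM\Big)^r(\lambda_0+\lambda_1)^2\log M,\qquad \tau=\frac{\lambda_0}{\lambda_0+\lambda_1}. \tag{2}$$

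By (A5), $L^*$ is asymptotic to the expression in the abstract. For a detector $\psi$, let $p_{e|\mathcal S}$ be the probability that $\psi(y[1],\dots,y[L])\ne\mathcal S$ when the support is $\mathcal S$.

*Notation.* Logarithms are natural. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ the operator norm. Constants $c,C>0$ may depend on all fixed parameters. Constants and $o(1)$ terms are uniform in $A$ and $\mathcal S$, and $\tilde O$ hides a fixed power of $\log M$. Throughout, $M$ is sufficiently large.

## 3. REVIEW OF TECHNIQUES FOR RECOVERING SUPPORTS OF SIZE $K>M$

1. *Covariance methods.* Identifiability of order $M^2$ sources was shown in [3], and finite-$L$ guarantees appear in [1, 4, 5]. For Gaussian sources and a random matrix, Fengler et al. [5] reach $K$ of order $M^2/\log^2(eN/M^2)$ with $(K/M)^2$ snapshots, up to logarithms. These guarantees do not extend to $K\gg M^2$.

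2. *A new matrix for each snapshot.* When the matrix is redrawn independently for each $l$, Ramesh, Murthy and Tyagi [6] show that the sample complexity is of order $(K/M)^2\log(K(N-K))$ for $(\log K)^2\le M<K/2$. By our results, keeping the matrix fixed costs a further factor of order $(K/M)^{r-2}$.

3. *Higher-order statistics.* It is classical that cumulants enlarge the virtual aperture of an array [7], and that order $2q$ can provide order $M^{2q}$ degrees of freedom [8]. For unknown mixing matrices, sample bounds for cumulant methods appear in [9, 10]. The principle that the first identifying moment governs sample complexity in strong noise is known from group-action models [11]. We know of no published matching bounds for (1) with $K\gg M^2$, even for the exponent.

4. *Variable selection.* Sums of two square roots of logarithms are familiar from the Gaussian sequence model [12]. The division by $M^s$ has no counterpart there.

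## 4. A TWO-CUMULANT THRESHOLDING BASED SUPPORT DETECTOR

Let $A$ have independent entries uniform on $\{\pm M^{-1/2}\}$. Set to zero every entry of $a_j^{\otimes n}$ with a repeated index. The resulting tensor has norm $\omega_n=1-O(1/M)$, the same for all $j$. Divide it by $\omega_n$ to obtain a unit tensor $T_j^{(n)}$. Then

$$\|T_j^{(n)}-a_j^{\otimes n}\|=O(M^{-1/2}).$$

Let $G_n$ be the Gram matrix of $T_1^{(n)},\dots,T_N^{(n)}$.

Let $C_n$ be the $n$th cumulant tensor of $y[l]$, and $\hat C_n$ that of the empirical distribution of the snapshots. We have $C_n=\kappa_n\sum_{i\in\mathcal S}a_i^{\otimes n}$, apart from a diagonal noise term when $n=2$. For $n\in\{s,r\}$ define

$$z_j^{(n)}=\frac{\langle T_j^{(n)},\hat C_n\rangle}{\omega_n\kappa_n},\qquad e_j^{(n)}=\frac{\langle T_j^{(n)},\hat C_n-C_n\rangle}{\omega_n\kappa_n},$$

so that $z^{(n)}=G_n\mathbf 1_{\mathcal S}+e^{(n)}$. For a binary vector $u$, let

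$$\Phi_{n,t}(u)_j=\mathbf 1\{(u+z^{(n)}-G_nu)_j>t\}. \tag{3}$$

**The detector** starts at $u=0$ and applies $\Phi_{r,\tau}$ a total of $\lceil\log_2N\rceil$ times. It then applies $\Phi_{s,1/2}$ equally often and returns the support of $u$.

This binary form of iterative hard thresholding [13] runs in polynomial time and uses neither $|\mathcal S|$ nor $\sigma$. Its analysis takes three lemmas. The first is a restricted isometry bound of the kind proved in [14], and we include a short proof. We use hypercontractivity [15]: a polynomial $Z$ of degree $n$ in independent signs or Gaussians satisfies $\|Z\|_{L^q}\le(q-1)^{n/2}\|Z\|_{L^2}$ for $q\ge2$.

**Lemma 1.** *Let $\delta_n(k)=\max_{|J|\le k}\|(G_n-I)_{JJ}\|_{\rm op}$. With probability $1-o(1)$, for all $1\le n\le r$ and $k\ge1$,*

$$\delta_n(k)\le\Delta+\Delta^2,\qquad\text{where }\Delta=(\log M)^{n+2}\sqrt{k/M^n}. \tag{4}$$

*Proof.* Fix $n$. Write $T_J=\sum_{j\in J}T_j^{(n)}$ and $\vartheta=(\log M)^n\binom Mn^{-1/2}$. For a fixed tensor $T$, the variable $\langle T_i^{(n)},T\rangle$ is a polynomial of degree $n$ in signs, with second moment at most $\|T\|^2/\binom Mn$. By hypercontractivity, its magnitude exceeds $\vartheta\|T\|$ with probability at most $e^{-c\log^2M}\le N^{-4}$.

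Call $i\notin J$ *exceptional* for $J$ if $|\langle T_i^{(n)},T_J\rangle|>\vartheta\|T_J\|$. Given the columns in $J$, these events are independent. So the probability that some $J$ of size $m$ has more than $m/2$ exceptional indices is at most $N^m(N^{-3})^{m/2}$. The sum over $m\ge1$ is $o(1)$. Assume from now on that no such $J$ exists.

Fix $k\le N$ and put $\delta=\delta_n(k)$. Take disjoint sets with $|J|\le|J'|\le k$, and let $J''\subset J'$ consist of the indices exceptional for $J$. Then

$$|\langle T_{J'},T_J\rangle|\le\vartheta\sqrt{k(1+\delta)}\sqrt{|J'||J|}+|\langle T_J,T_{J''}\rangle|,\qquad |J''|\le|J|/2 .$$

Repeat this with the pair $(J,J'')$. The product of the two sizes at least halves at each step, so

$$|\langle T_{J'},T_J\rangle|\le4\vartheta\sqrt{k(1+\delta)}\sqrt{|J'||J|}.$$

A nonnegative $k$-sparse vector can be written as $u=\int_0^\infty\mathbf 1_{\{u>t\}}\,dt$. If $u_{(m)}$ is its $m$th largest entry, then

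$$\int_0^\infty|\{u>t\}|^{1/2}dt=\sum_m u_{(m)}(\sqrt m-\sqrt{m-1})\le\|u\|\sqrt{1+\log k}.$$

Separating signs, we get for disjointly supported $k$-sparse vectors

$$|u^TG_nu'|\le8\vartheta(1+\log k)\sqrt{k(1+\delta)}\,\|u\|\|u'\|.$$

Finally, $u^T(G_n-I)u=4\,\mathbb E\,u_\Omega^TG_nu_{\Omega^c}$ for a uniformly random subset $\Omega$. Hence $\delta\le\Delta\sqrt{1+\delta}$, which implies (4). The case $k>N$ follows from $k=N$. □

Call a sign matrix *regular* if it satisfies (4). Let $\Sigma=(M/K)\operatorname{Cov}(y[l])$. For regular $A$ and every $|\mathcal S|\le K$,

$$\|\Sigma\|_{\rm op}=\tilde O(1),\qquad a_j^T\Sigma a_j\le1+o(1)\ \text{ for all but at most $M$ indices } j. \tag{5}$$

The first bound is (4) with $n=1$. For the second, note that $\langle a_i,a_j\rangle^2=M^{-1}+(1-M^{-1})(G_2)_{ij}$. Suppose that $\sum_{i\in\mathcal S}\langle a_i,a_j\rangle^2>(1+M^{-1/4})K/M$ on a set $J$ of $M$ indices. Then $\mathbf 1_J^TG_2\mathbf 1_{\mathcal S}\ge KM^{-1/4}$. But Cauchy–Schwarz and (4) bound this quantity by $\tilde O(\sqrt M\cdot K/M)$, a contradiction.

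**Lemma 2.** *Let $A$ be regular, $2\le n\le r$ and $L\ge(K/M)^r$. Let $T$ be a deterministic symmetric tensor of order $n$ with $\|T\|\le2$, and let $v\ge\max\{1,\,n!\langle T,\Sigma^{\otimes n}T\rangle\}$. For fixed $B$ and $1\le\theta\le\log M$,*

$$\mathbb P\Big(|\langle T,\hat C_n-C_n\rangle|\ge\theta\sqrt{v(K/M)^n/L}\Big)\le2e^{-(1-o(1))\theta^2/2}+M^{-B}.$$

*This also holds if the active sources have different centered laws whose moments of each order are uniformly bounded.*

*Proof.* Rescale the snapshots by $\sqrt{M/K}$. Each coordinate is then $K^{-1/2}\sum_{i\in\mathcal S}\pm x_i$ plus small Gaussian noise, so it has bounded moments of all orders. Fix a small $\delta>0$. By Markov's inequality with a high moment, all empirical moments of order at most $n$ are within $M^\delta/\sqrt L$ of their means, except with probability $o(M^{-B})$.

Let $\mathcal K$ be the formal cumulant generating series of a rescaled snapshot. Cumulants are fixed polynomials in moments. Linearizing the logarithm of the empirical moment series therefore gives, entrywise,

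$$\hat C_n-C_n=\frac1L\sum_lW(y[l])+O\Big(\frac{M^{2\delta}}L\Big),\qquad W(y)=\nabla_t^n\,e^{\langle t,y\rangle-\mathcal K(t)}\Big|_{t=0}.$$

The absolute entries of $T$ sum to at most $2M^{n/2}$, and $L\ge M^{n+c}$ because $\alpha>2$. For small $\delta$, the remainder thus contributes $o(L^{-1/2})$.

The variable $Z=\langle T,W(y)\rangle$ is centered. To find its variance, use the formal identity

$$\mathbb E\,e^{\langle t,y\rangle-\mathcal K(t)}e^{\langle t',y\rangle-\mathcal K(t')}=e^{\mathcal K(t+t')-\mathcal K(t)-\mathcal K(t')}.$$

It expresses $\mathbb EZ^2$ as a sum over those partitions of the $2n$ indices of $T\otimes T$ in which every block meets both copies of $T$. Each block of size $m$ is contracted with $C_m$.

The pairings contribute $n!\langle T,\Sigma^{\otimes n}T\rangle$. By Cauchy–Schwarz, any other partition contributes at most $\|T\|^2$ times a factor $\|\Sigma\|_{\rm op}$ for each pair and a factor $\|C_m\|$ for each block of size $m\ge3$. For such $m$, (5) gives

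$$\|C_m\|^2\le C\Big(\frac MK\Big)^m\sum_{i,j\in\mathcal S}\langle a_i,a_j\rangle^2\le C\Big(\frac MK\Big)^{m-2}M\|\Sigma\|_{\rm op}^2=\tilde O(M^2/K).$$

Hence $\mathbb EZ^2\le(1+o(1))v$.

Finally, $\|Z\|_{L^q}\le C_qM^{n/2}\le C_qL^{1/2-2\delta}$ for every $q$. Truncating at $L^{1/2-\delta}$ therefore changes one of the $L$ summands with probability $o(M^{-B})$, and changes the mean by $o(L^{-1/2})$. Bernstein's inequality for the truncated variables completes the proof. □

By (5), $v=\tilde O(1)$ is always admissible. For $T=T_j^{(r)}$ and all but at most $M$ indices $j$, we may take $v=(1+o(1))\,r!$, because

$$\langle T,\Sigma^{\otimes r}T\rangle^{1/2}\le(a_j^T\Sigma a_j)^{r/2}+\|\Sigma\|_{\rm op}^{r/2}\|T-a_j^{\otimes r}\|\le1+o(1). \tag{6}$$

**Lemma 3.** *Let $\varepsilon_1>0$, suppose $\delta_n(2k)\le\varepsilon_1/2$, and put*

$$\mathcal B=\{j\in\mathcal S:|e_j^{(n)}|\ge1-t-\varepsilon_1\}\cup\{j\notin\mathcal S:|e^{(n)}_j|\ge t-\varepsilon_1\}.$$

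*If a binary vector $u$ differs from $\mathbf 1_{\mathcal S}$ in $d\le k$ places, then $\Phi_{n,t}(u)$ differs from it in at most $|\mathcal B|+d/4$ places.*

*Proof.* The vector thresholded in (3) equals $\mathbf 1_{\mathcal S}+e^{(n)}+(G_n-I)(\mathbf 1_{\mathcal S}-u)$. At an error outside $\mathcal B$, the last term has magnitude at least $\varepsilon_1$. Any set $J$ of at most $k$ such indices satisfies $\varepsilon_1^2|J|\le\delta_n(2k)^2d$, so $|J|\le d/4<k$. Hence there are at most $d/4$ of them in total. □

These lemmas give the first half of the main result.

**Theorem 1.** *Assume (A1), (A3) and (A5). For each $\varepsilon>0$ there is $c>0$ such that, for every regular $A$ and $L\ge(1+\varepsilon)L^*$, the detector (3) satisfies*

$$\max_{|\mathcal S|\le K}p_{e|\mathcal S}\le M^{-c}.$$

*Proof.* Form $\mathcal B$ with $n=r$, $t=\tau$ and a sufficiently small fixed $\varepsilon_1$. Apply Lemma 2 and (6) with $\theta=\lambda_1\sqrt{(2+\varepsilon)\log M}$ for active indices and $\theta=\lambda_0\sqrt{(2+\varepsilon)\log M}$ for inactive ones. By (2), the corresponding deviations of $e_j^{(r)}$ are smaller than $1-\tau-\varepsilon_1$ and $\tau-\varepsilon_1$, respectively. Since $s\ge2$,

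$$\mathbb E|\mathcal B|\le M+KM^{-(1+\varepsilon/2)(\alpha-s)+o(1)}+NM^{-(1+\varepsilon/2)(\beta-s)+o(1)}\le M^{s-2c'}$$

for some $c'>0$. Thus $|\mathcal B|\le M^{s-c'}$ with probability at least $1-M^{-c'}$.

Since $\alpha<r$, we have $\delta_r(2K)=o(1)$. Lemma 3 with $k=K$ then applies at every step of the first stage, which ends with at most $2M^{s-c'}$ errors.

For the second stage, take $k=\lceil2M^{s-c'}\rceil$, $t=1/2$ and $\varepsilon_1=1/4$. Again $\delta_s(2k)=o(1)$. Lemma 2 with $\theta=\log M$ gives

$$\max_j|e_j^{(s)}|=\tilde O\big((M/K)^{(r-s)/2}\big)=o(1)$$

with probability at least $1-1/M$. The set $\mathcal B$ for this stage is then empty. Each step divides the number of errors by at least four, so none remain at the end. □

A majority vote over independent batches makes the error decay exponentially in $L/L^*$. At a polylogarithmic cost, one can also allow unknown source powers and laws, as in [1].

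**Theorem 2.** *Let the active sources be independent and i.i.d. over $l$. Let them have unknown centered laws, with uniformly bounded moments of each order and with $r$th cumulants of magnitude at least a known constant $\kappa>0$. For regular $A$ and $L\ge(K/M)^r(\log M)^C$, a polynomial-time detector has $\max_{|\mathcal S|\le K}p_{e|\mathcal S}\le1/M$.*

*Proof.* Write $G=G_r$ and $z_j=\langle T_j^{(r)},\hat C_r\rangle/\omega_r$. Then $z=Gu^*+e$, where $u^*$ is the vector of $r$th source cumulants. Let $u^\circ$ be the least squares estimate supported on $\mathcal S$, so that $u^\circ_{\mathcal S}=G_{\mathcal{SS}}^{-1}z_{\mathcal S}$. Put $g=u^\circ+z-Gu^\circ$, which agrees with $u^\circ$ on $\mathcal S$.

The entries of $g-u^*$ are $(G_{\mathcal{SS}}^{-1}e_{\mathcal S})_j$ on $\mathcal S$ and $e_j-G_{j\mathcal S}G_{\mathcal{SS}}^{-1}e_{\mathcal S}$ elsewhere. Each has the form $\langle T,\hat C_r-C_r\rangle$ with deterministic $\|T\|\le2$. By Lemma 2, $\|g-u^*\|_\infty\le\kappa/4$ with probability at least $1-1/M$.

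The detector starts from $u=0$. At each step it forms $u+z-Gu$ and zeroes the entries of magnitude at most $\kappa/2$, giving $u^+$. Note that

$$u+z-Gu=g+d,\qquad d=(I-G)(u-u^\circ).$$

Suppose that $|\operatorname{supp}u\cup\mathcal S|\le2K$ and $\|u-u^\circ\|\le\|u^\circ\|=O(\sqrt K)$. On any $2K$ indices, $d$ has norm at most $\delta_r(4K)\|u-u^\circ\|=o(\sqrt K)$. So fewer than $K$ entries of $d$ reach $\kappa/4$ in magnitude. Only these indices can be wrongly kept or dropped, and $|u_j^+-u_j^\circ|\le3|d_j|$ in every case. Hence

$$|\operatorname{supp}u^+\cup\mathcal S|\le2K,\qquad\|u^+-u^\circ\|\le3\delta_r(4K)\|u-u^\circ\|.$$

After $O(\log M)$ steps we have $\|u-u^\circ\|<\kappa/2$, which forces $\operatorname{supp}u=\mathcal S$. □

## 5. A CONVERSE FOR ALL MATRICES AND ALL DETECTORS

Now let $A$ be any matrix satisfying (A4). We show that the snapshots can be simulated from a message of $O(M^s\log M)$ bits together with surrogate data in which $\mathcal S$ first appears at order $r$. Below $L^*$, the surrogate data leave more uncertainty than such a message can remove.

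Fix a small $\varepsilon_0>0$ and put

$$\pi=(1-\varepsilon_0)\frac KN,\qquad\rho=\frac{M\log^2M}K,\qquad\eta=\sqrt{M\rho}\,\log M .$$

Since $\alpha>2$, the quantity $\eta=M^{1-\alpha/2+o(1)}$ is polynomially small.

**Lemma 4.** *There are $V\subset\{1,\dots,N\}$ and $R\succ0$ such that $b_i=R^{-1/2}a_i$ and $\Gamma=\sigma^2R^{-1}$ satisfy*

$$\Gamma+\pi\sum_{i\in V}b_ib_i^T=I,\qquad\max_{i\in V}\|b_i\|^2\le\rho .$$

*Moreover, $V_0=\{i\in V:\|b_i\|^2\le(1-\varepsilon_0)^{-2}M/K\}$ has at least $\varepsilon_0N/2$ elements.*

*Proof.* Start with all indices in $V$, and let $R=\sigma^2I+\pi\sum_{i\in V}a_ia_i^T$. While some $i\in V$ has $a_i^TR^{-1}a_i>\rho$, remove it and update $R$. Each removal multiplies $\det R$ by at most $e^{-\pi\rho}$, and always $\sigma^2I\preceq R\preceq(\sigma^2+K)I$. So there are $O(M\log M/(\pi\rho))=o(N)$ removals.

Taking traces gives $\sum_{i\in V}\|b_i\|^2\le M/\pi$. Hence $|V\setminus V_0|\le(1-\varepsilon_0)N$. □

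For $\mathcal S\subset V$, let $p_{\mathcal S}$ be the density of $R^{-1/2}y[l]$, and let $\Sigma_{\mathcal S}=\Gamma+\sum_{i\in\mathcal S}b_ib_i^T$ be its covariance. Define

$$\mathcal G=\{\mathcal S\subset V:|\mathcal S|\le K,\ \|\Sigma_{\mathcal S}-I\|\le\eta\}.$$

Suppose each index of $V$ is included independently with probability $\pi$. Then $\mathbb E\|\Sigma_{\mathcal S}-I\|^2\le\pi\sum_{i\in V}\|b_i\|^4\le M\rho=o(\eta^2)$. Chebyshev's inequality gives, uniformly in $i\in V$,

$$\mathbb P\big(\mathcal S\setminus\{i\}\in\mathcal G\text{ and }\mathcal S\cup\{i\}\in\mathcal G\big)=1-o(1). \tag{7}$$

Let $\mu$ be this law conditioned on $\mathcal G$.

We need some facts about polynomials. For $P(t)=\sum_n\langle P_n,t^{\otimes n}\rangle$ with symmetric coefficients, let $\|P\|^2=\sum_nn!\|P_n\|^2$. Let $\gamma_v$ be the $\mathcal N(0,vI)$ density. The function $P(-\nabla)\gamma_v$ has integral $P(0)$, and Hermite orthogonality gives

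$$\int\frac{(P(-\nabla)\gamma_v)^2}{\gamma_v}=\sum_nn!\,v^{-n}\|P_n\|^2. \tag{8}$$

For bounded degrees and fixed $v$, we have, with constants independent of $M$,

$$\|P(\pm\nabla)\gamma_v\|_{L^1}\le C\|P\|,\qquad\|PQ\|\le C\|P\|\|Q\|. \tag{9}$$

The first bound follows from (8). The second holds because symmetrization does not increase the norm of a tensor.

Fix an integer $D\ge r$. Write $E_D(P)=\sum_{k=0}^DP^k/k!$ and

$$F_{\mathcal S}(t)=\frac12t^T(\Sigma_{\mathcal S}-I)t+\sum_{n=3}^D\frac{\kappa_n}{n!}\sum_{i\in\mathcal S}\langle b_i,t\rangle^n .$$

The next lemma is an Edgeworth expansion that is uniform in the matrix. Its proof combines three known devices: moment matching by a law with a Gaussian component [16], splitting under the Doeblin condition (A2) [17], and Barbour's cumulant expansion [18].

**Lemma 5.** *For $\mathcal S\in\mathcal G$, we have $\|F_{\mathcal S}\|=O(\eta)$ and*

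$$\|p_{\mathcal S}-E_D(F_{\mathcal S})(-\nabla)\gamma_1\|_{L^1}=O(\eta^{D-1}).$$

*Proof.* All sums run over $\mathcal S$, and $F=F_{\mathcal S}$. Since $\sum b_ib_i^T\preceq2I$, for $n\ge3$ we have

$$\Big\|\sum_i b_i^{\otimes n}\Big\|^2\le\rho^{n-2}\sum_{i,j}\langle b_i,b_j\rangle^2\le4\eta^2,\qquad\sum_i\|b_i\|^{D+1}\le2M\rho^{(D-1)/2}\le2\eta^{D-1}. \tag{10}$$

This proves the first claim.

*Step 1: matching moments.* Let $g$ be an independent standard Gaussian. The real numbers $\mathbb E(\xi+\sqrt{-1}\,\delta g)^k$, $0\le k\le2D$, have a positive definite Hankel matrix at $\delta=0$, and hence for some fixed $\delta\in(0,1)$. By the solution of the truncated Hamburger moment problem, they are the moments of a finitely supported variable $\zeta$. Then $\xi'=\zeta+\delta g$ has the same first $D$ moments as $\xi$.

*Step 2: replacing $\xi$ by $\xi'$.* By (A2), both laws dominate $(D+1)\theta_0f_0$ for some $\theta_0>0$ and some smooth, compactly supported density $f_0$ of finite Fisher information. Each source can therefore be generated by first drawing a label in $\{0,\dots,D+1\}$. Each nonzero label has probability $\theta_0$ and leads to a draw from $f_0$.

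Replace the sources one at a time. When replacing source $i$, let $W$ be the sum of the noise and all other source terms. For each nonzero label $k$, the matrix

$$\Gamma+\sum_{j\ne i\text{ with label }k}b_jb_j^T$$

has expectation at least $\theta_0I/2$. Its random summands have operator norm at most $\rho$ and total matrix variance at most $2\rho$. By the matrix Bernstein inequality [19], all $D+1$ of these matrices are at least $\theta_0I/4$, except with probability $CMe^{-c/\rho}\le CMe^{-cM}$.

Condition on such labels, and split the noise into $D+1$ i.i.d. parts. Then

$$W=W_0+\sum_{k=1}^{D+1}B_kZ_k$$

with independent terms. Here $B_kB_k^T\succeq cI$, and $Z_k$ has independent coordinates of bounded Fisher information.

A shift of $B_kZ_k$ by a vector $b$ is produced by a shift of $Z_k$ of length at most $C\|b\|$. By Cauchy–Schwarz applied to the score, this changes the law by at most $C\|b\|$ in $L^1$. The density $f_k$ of $B_kZ_k$, which is smooth because $\Gamma\succ0$, thus satisfies $\|\partial_bf_k\|_{L^1}\le C\|b\|$.

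Placing one derivative on each convolution factor gives $\|\partial_b^{D+1}f_W\|_{L^1}\le C\|b\|^{D+1}$ for the conditional density of $W$. By Taylor's formula and Step 1, the replacement changes the law by $O(\|b_i\|^{D+1}+Me^{-cM})$ in $L^1$. By (10), all replacements together cost $O(\eta^{D-1})$.

*Step 3: interpolation.* The new snapshot has a Gaussian component with covariance at least $\delta^2\Sigma_{\mathcal S}\succeq vI$, where $v=\delta^2/2$. So it equals $X+\mathcal N(0,vI)$ in law, where $X$ is $\sum\zeta_ib_i$ plus an independent Gaussian vector and $\operatorname{Cov}X=\Sigma_{\mathcal S}-vI$. Put

$$X_\theta=\theta X+\sqrt{1-\theta^2}\,X_0,\qquad F_\theta(t)=F(\theta t),\qquad \dot F_\theta=\partial_\theta F_\theta,$$

where $X_0\sim\gamma_{1-v}$ is independent of $X$.

The cumulant expansion [18] states that, for smooth $\phi$,

$$\mathbb E\,\zeta\phi(\zeta)=\sum_{n=2}^D\frac{\kappa_n(\zeta)}{(n-1)!}\mathbb E\phi^{(n-1)}(\zeta)+O(\|\phi^{(D)}\|_\infty).$$

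Here $\kappa_n(\zeta)=\kappa_n$ for $3\le n\le D$. Apply this to each $\zeta_i$, and integrate the Gaussian terms by parts. For any $u$ with bounded derivatives, the result is

$$\frac d{d\theta}\mathbb Eu(X_\theta)=\mathbb E\big[\dot F_\theta(\nabla)u(X_\theta)\big]+O\Big(\sum_i\|\partial_{b_i}^{D+1}u\|_\infty\Big). \tag{11}$$

Given $h$ with $|h|\le1$, let $f=h*\gamma_v$. By (9), $\|P(\nabla)f\|_\infty\le C\|P\|$. Take $u_\theta=E_D(F-F_\theta)(\nabla)f$. Its derivative in $\theta$ is $-[\dot F_\theta E_{D-1}(F-F_\theta)](\nabla)f$, which cancels all but one of the main terms in (11). Hence

$$\frac d{d\theta}\mathbb Eu_\theta(X_\theta)=\frac1{D!}\mathbb E\big[\big(\dot F_\theta\,(F-F_\theta)^D\big)(\nabla)f(X_\theta)\big]+O\Big(\sum_i\|b_i\|^{D+1}\Big)=O(\eta^{D-1}).$$

At $\theta=1$, the expectation is the mean of $h$ under the new snapshot law. At $\theta=0$, it is $\int h\,E_D(F)(-\nabla)\gamma_1$. Integrating over $\theta$ and taking the supremum over $h$ proves the lemma. □

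**Lemma 6.** *Fix $B$ and write $\gamma=\gamma_{1-\varepsilon_0}$. There are probability densities $q_{\mathcal S}$ ($\mathcal S\in\mathcal G$) and $\nu_u$ ($u\in\mathcal U$), and a map $u:\mathcal G\to\mathcal U$, with the following properties.*

*(i) $\log|\mathcal U|=O(M^s\log M)$ and $\|p_{\mathcal S}-q_{\mathcal S}*\nu_{u(\mathcal S)}\|_{L^1}\le M^{-B}$.*

*(ii) $q_{\mathcal S}/\gamma=1+o(1)$ uniformly on $\mathbb R^M$.*

*(iii) If $i\in V_0$ and $\mathcal S,\mathcal S\cup\{i\}\in\mathcal G$, then*

$$\int\frac{(q_{\mathcal S\cup\{i\}}-q_{\mathcal S})^2}\gamma\le(1+o(1))\chi,\qquad\chi:=(1-\varepsilon_0)^{-3r}\,\frac{\kappa_r^2}{r!}\Big(\frac MK\Big)^r .$$

*Proof.* Choose $D\ge r$ with $\eta^{D-1}=o(M^{-B})$. Let $P$ have degree at most $D$, with $P(0)=0$ and $\|P\|=O(\eta)$. Write $E_D(P)(-\nabla)\gamma_v=(1+h)\gamma_v$. Let $\bar h$ be $h$ clipped to $[-\sqrt\eta,\sqrt\eta]$, and define the probability density

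$$[P]_v=\Big(1+\bar h-\int\bar h\gamma_v\Big)\gamma_v .$$

Since $\int h\gamma_v=0$, its $L^1$ distance from $(1+h)\gamma_v$ is at most

$$2\int|h-\bar h|\gamma_v\le2\eta^{-(2D-1)/2}\int h^{2D}\gamma_v=O(\eta^D),$$

by (8), (9) and hypercontractivity.

Because $\kappa_n=0$ for $s<n<r$, we can write $F_{\mathcal S}=F_{\mathcal S}^-+F_{\mathcal S}^+$, where $F^-_{\mathcal S}$ has degree at most $s$ and $F^+_{\mathcal S}$ contains only degrees at least $r$. The polynomials $F_{\mathcal S}^-$ lie in a ball of radius $O(\eta)$ in a space of dimension $O(M^s)$. Let $\mathcal U$ be a minimal $\eta^D$-net of these polynomials, and let $u(\mathcal S)$ be a net point nearest to $F^-_{\mathcal S}$. Set

$$q_{\mathcal S}=[F_{\mathcal S}^+]_{1-\varepsilon_0},\qquad\nu_u=[u]_{\varepsilon_0}.$$

Property (ii) and the bound on $|\mathcal U|$ are immediate. Convolution multiplies the differential operators and adds the Gaussian variances. By (9),

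$$\|E_D(F_{\mathcal S}^+)E_D(u(\mathcal S))-E_D(F_{\mathcal S})\|=O(\eta^D).$$

Lemma 5 now gives (i).

Adding a new index $i$ changes $F_{\mathcal S}^+$ by $Q=\sum_{n=r}^D\kappa_n\langle b_i,t\rangle^n/n!$. It therefore changes $E_D(F^+_{\mathcal S})$ by $Q(1+Q')$ with $\|Q'\|=O(\eta)$. This equals $\kappa_r\langle b_i,t\rangle^r/r!$ up to a polynomial of norm $o(\|b_i\|^r)$. By (8), the squared $L^2(\gamma)$ norm of the change in $h$ is

$$(1+o(1))\frac{\kappa_r^2\|b_i\|^{2r}}{r!\,(1-\varepsilon_0)^r}.$$

Clipping and centering cannot increase this norm. The definition of $V_0$ gives (iii). □

If $q$ and $q'$ are mixtures of the densities $q_{\mathcal S}$, then (ii) and Taylor expansion of the logarithm show that

$$2\int q\log\frac q{q'}\quad\text{and}\quad\int q\log^2\frac q{q'}\quad\text{both equal}\quad(1+o(1))\int\frac{(q-q')^2}\gamma. \tag{12}$$

In the surrogate model, draw $\mathcal S\sim\mu$ and then $Y_1,Y_2,\dots$ independently from $q_{\mathcal S}$. Let $H_l=H(\mathcal S\mid Y_1,\dots,Y_l)$ be the conditional entropy.

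**Lemma 7.** *Fix $\varepsilon'\in(0,1)$. If $l\chi\le2(1-\varepsilon')(\lambda_0+\lambda_1)^2\log M$, then $H_l\ge M^{s+\varepsilon'(\alpha-s)-o(1)}$.*

*Proof.* By the chain rule, $H_l$ is at least the sum over $i\in V_0$ of the entropy of $\mathbf 1\{i\in\mathcal S\}$ given the data and all other indicators. The binary entropy of $t$ is at least $\min(t,1-t)$, and conditioning on $\mathcal G$ only increases the prior weights of its members. By (7), each summand is therefore at least $1-o(1)$ times the smallest value of

$$\int\min\{\pi q_1^{\otimes l},(1-\pi)q_0^{\otimes l}\}, \tag{13}$$

where $q_0=q_{\mathcal S}$, $q_1=q_{\mathcal S\cup\{i\}}$, and both sets lie in $\mathcal G$.

Let $q=\tau q_1+(1-\tau)q_0$. Under $q^{\otimes l}$, consider the log-likelihood ratios of $q^{\otimes l}$ against $q_0^{\otimes l}$ and $q_1^{\otimes l}$. By (12) and Lemma 6(iii), their means are at most $(1+o(1))\tau^2l\chi/2$ and $(1+o(1))(1-\tau)^2l\chi/2$, and their variances are $O(\log M)$. By Chebyshev's inequality, on a set of $q^{\otimes l}$-probability at least $1/2$,

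$$q_j^{\otimes l}\ge M^{-(1-\varepsilon')\lambda_j^2-o(1)}\,q^{\otimes l}\qquad(j=0,1).$$

Insert this in (13), and use $1-\pi\ge\varepsilon_0$ and $|V_0|\ge\varepsilon_0N/2$. We obtain

$$H_l\ge M^{-o(1)}\min\big\{KM^{-(1-\varepsilon')(\alpha-s)},\ NM^{-(1-\varepsilon')(\beta-s)}\big\}.$$

The claim follows from $\beta\ge\alpha$. □

This entropy may be a vanishing fraction of $H(\mathcal S)$, so Fano's inequality is too weak here. Instead, we choose a sample size at which the posterior log-probability of the true support concentrates.

**Theorem 3.** *Assume (A1)–(A5). For each $\varepsilon\in(0,1)$ there is $c>0$ such that, if $L\le(1-\varepsilon)L^*$, then every matrix and every detector, possibly randomized, satisfy*

$$\max_{|\mathcal S|\le K}p_{e|\mathcal S}\ge1-M^{-c}.$$

*Proof.* Choose $\varepsilon_0$ so that $(1-\varepsilon/2)(1-\varepsilon_0)^{-3r}\le1-\varepsilon/4$, and $B$ so that $L^*M^{-B}\le1/M$. Let $L'=\lfloor(1-\varepsilon/2)L^*\rfloor$. By Lemma 7, there is $c'>0$ with

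$$M^{s+c'}\le H_l\le N\qquad\text{for all }l\le L'.$$

The nonnegative numbers $\log(H_{l-1}/H_l)$, $L<l\le L'$, sum to at most $\log N$. So some $l$ in this range satisfies

$$l(H_{l-1}-H_l)\le CH_l\log M. \tag{14}$$

Fix this $l$. Put $\mathbf Y=(Y_1,\dots,Y_l)$, $\iota=-\log\mathbb P(\mathcal S\mid\mathbf Y)$ and $m(\mathcal S)=\mathbb E[\iota\mid\mathcal S]$. Then $m\ge0$ and $\mathbb Em(\mathcal S)=H_l$.

The Efron–Stein inequality [20] bounds the variance of a function $f$ of independent variables by $\sum_k\mathbb E(f-f_k)^2$, for any functions $f_k$ that do not depend on the $k$th variable. Apply it given $\mathcal S$, using the posteriors that omit one observation. Omitting $Y_l$ changes $\iota$ by $\log(q_{\mathcal S}(Y_l)/\bar q(Y_l))$, where $\bar q$ is the predictive density given the other observations. The mean of this change is $H_{l-1}-H_l$. By symmetry, (12) and (14),

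$$\mathbb E(\iota-m(\mathcal S))^2\le l\,\mathbb E\log^2\frac{q_{\mathcal S}(Y_l)}{\bar q(Y_l)}\le Cl(H_{l-1}-H_l)\le CH_l\log M. \tag{15}$$

Suppose a detector succeeds with probability at least $P_0$ for every support. For $u\in\mathcal U$, add independent $\nu_u$ noise to $Y_1,\dots,Y_L$, multiply by $R^{1/2}$, and run the detector. Let $\varphi(\mathcal S,\mathbf Y)$ be the probability that this procedure returns $\mathcal S$ when $u=u(\mathcal S)$. By construction and Lemma 6(i),

$$0\le\varphi\le1,\qquad\sum_{\mathcal S\in\mathcal G}\varphi(\mathcal S,\mathbf Y)\le|\mathcal U|,\qquad\mathbb E[\varphi\mid\mathcal S]\ge P_0-1/M .$$

Conditioning on $\mathbf Y$ gives $\mathbb E[\varphi e^\iota]\le|\mathcal U|$. Since $\iota\le\log|\mathcal U|+e^\iota/|\mathcal U|$, it follows that $\mathbb E[\varphi\iota]\le\log|\mathcal U|+1$. Together with (15), this yields

$$(P_0-1/M)H_l\le\mathbb E[\varphi\,m(\mathcal S)]\le\log|\mathcal U|+1+C\sqrt{H_l\log M}.$$

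Divide by $H_l\ge M^{s+c'}$ and use $\log|\mathcal U|=O(M^s\log M)$. This gives $P_0\le M^{-c}$. □

## 6. EXAMPLES

Theorems 1 and 3 identify $L^*$ as the threshold. The table evaluates it for the uniform sources used in the simulations of [1], and for a skewed law. Here $\mathcal L_s=\big(\sqrt{\log(K/M^s)}+\sqrt{\log(N/M^s)}\big)^2$.

| Source law | Range | $(s,r)$ | $\kappa_r$ | Threshold |
|---|---|---|---|---|
| Uniform | $2<\alpha<4$ | $(2,4)$ | $-6/5$ | $\frac{100}{3}(K/M)^4\mathcal L_2$ |
| Uniform | $4<\alpha<6$ | $(4,6)$ | $48/7$ | $\frac{245}{8}(K/M)^6\mathcal L_4$ |
| Centered exponential | $2<\alpha<3$ | $(2,3)$ | $2$ | $3(K/M)^3\mathcal L_2$ |
| Centered exponential | $3<\alpha<4$ | $(3,4)$ | $6$ | $\frac43(K/M)^4\mathcal L_3$ |

The exponent of $L^*$ is $r(\alpha-1)$, so it jumps whenever $\alpha$ crosses the order of a nonzero cumulant. For uniform sources, moving $\alpha$ from just below $4$ to just above $4$ raises the requirement from about $M^{12}$ snapshots to about $M^{18}$. By Theorem 3, no matrix design avoids this jump.

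## 7. CONCLUSION

For independent non-Gaussian sources, the $M^2$ limit of correlation-aware detection is the first of infinitely many transitions, one for each nonzero cumulant. Between consecutive transitions we found the minimax number of snapshots with its exact constant, optimized over all matrices, and attained it in polynomial time. The same power of $K/M$ suffices when the source powers and laws are unknown. The critical cases $\alpha\in\Lambda$, and the converse for discrete source laws, are not covered here.
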